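# On the Tameness of Integration and Maximization

Claude

*Autonomous unpublished manuscript*

## Automatic Differentiation, Gradient Descent, and a Containment Theorem for Smooth Primitives

**Abstract.** We study the simply typed λ-calculus with $C^\infty$ real primitives, without recursion or conditionals, extended with integration and maximization over $[0,1]$. The two operators may be nested arbitrarily. We prove a containment theorem: every first-order program has a generalized gradient that obeys the chain rule along curves and satisfies Sard's theorem. It follows that forward automatic differentiation, with the Leibniz rule for integrals and the zero-temperature softmax rule for maxima, is correct on a program with $n$ inputs outside a set of Hausdorff dimension at most $n-1$. Under the usual step-size conditions, bounded runs of gradient descent with vanishing temperature accumulate only at generalized critical points. The main tool is that semialgebraic functions are approximately closed under integration, at polynomial cost. This also shows that each fixed program over rational polynomials, $\exp$, $\sin$ and $\cos$ is polynomial-time computable on bounded domains. Infinite smoothness is needed: for each finite $k$, the calculus with $C^k$ primitives defines every Lipschitz function on a cube.

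## 1 Introduction

Open logical relations turn closure properties of real functions into theorems about higher-order programs. Barthe, Crubillé, Dal Lago and Gavazzo [1] used them to show that first-order programs stay inside any composition-closed class containing the primitives. They also used them to prove forward automatic differentiation (AD) correct for differentiable primitives.

All primitives in that work are first-order. Differentiable programming, however, relies on two higher-order operations: taking an expectation and taking a maximum. They alternate in adversarial training and in robust optimization. In a finite-horizon stochastic game they alternate once per round.

Adapting the logical relation to these operations is easy. The difficulty is to find a class of functions that both preserve and on which differentiation behaves well. Maximization destroys smoothness, and integration destroys semialgebraicity. Lipschitz continuity survives both, but is too weak.

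In this paper we construct such a class. Its members are approximated, together with their gradients, by semialgebraic sets whose complexity grows more slowly than every power of the inverse error. We work throughout without recursion or conditionals, and integrate and maximize over $[0,1]$. The contributions are as follows.

- In Section 4, we show that parametric integrals of bounded semialgebraic functions have semialgebraic approximations of polynomial complexity. Hence each fixed program with rational numerals over rational polynomials, $\exp$, $\sin$ and $\cos$ can be evaluated to $\ell$ bits, on a fixed box, in time polynomial in $\ell$.
- In Section 5, we prove the Containment Theorem for arbitrary $C^\infty$ primitives and any nesting depth. Every program has a conservative field in the sense of Bolte and Pauwels [5]. This field is single-valued outside a set of codimension at least one, and its critical values have dimension zero.
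- In Section 6, we deduce that AD, with a softmax rule for maxima, is correct outside that set. We also obtain a convergence theorem for bounded runs of gradient descent.
- In Section 7, we show that the containment and correctness theorems both fail for $C^k$ primitives, for every finite $k$.

## 2 The Playground

Types are generated from $\mathtt R$ by products and arrows. Terms are those of the simply typed λ-calculus with pairs, extended with:

- a numeral for each real number;
- an operator $\varphi(t_1,\dots,t_k)$ for each $C^\infty$ function $\varphi:\mathbb R^k\to\mathbb R$;
- constants $\mathtt{int},\mathtt{max}:(\mathtt R\to\mathtt R)\to\mathtt R$.

The semantics is set-theoretic. The two constants send a continuous $g$ to $\int_0^1g$ and $\max_{[0,1]}g$. Their values on other arguments will not matter.

A *program* is a term $\theta_1:\mathtt R,\dots,\theta_n:\mathtt R\vdash t:\mathtt R$, whose subterms may have any type. Minima, operators over cubes, and $\mathrm{relu}(a)=\mathtt{max}(\lambda x.\,x\cdot a)$ are all definable.

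**Dual numbers.** Forward AD reinterprets $\mathtt R$ as $\mathbb R^2$, a numeral $r$ as $(r,0)$, and each $\varphi$ by the chain rule [1]. It remains to interpret the new constants. For $G:\mathbb R^2\to\mathbb R^2$ and a *temperature* $\tau>0$, write
$$(g(x),\dot g(x))=G(x,0),\qquad \langle\dot g\rangle_\tau=\frac{\int_0^1\dot g\,e^{g/\tau}}{\int_0^1e^{g/\tau}} .$$
The rules are
$$
\begin{aligned}
\mathtt D_\tau\mathtt{int}\,(G)&=\Big(\int_0^1g,\ \int_0^1\dot g\Big)&&(\tau\ge0),\\
\mathtt D_\tau\mathtt{max}\,(G)&=\Big(\tau\log\int_0^1e^{g/\tau},\ \langle\dot g\rangle_\tau\Big)&&(\tau>0),\\
\mathtt D_0\mathtt{max}\,(G)&=\Big(\max_{[0,1]}g,\ \limsup_{\tau\downarrow0}\,\langle\dot g\rangle_\tau\Big).
\end{aligned}
$$
They are needed only when $g$ is continuous and $\dot g$ is bounded and Borel on $[0,1]$. Otherwise they return $(0,0)$.

For a program denoting $f$, let $(f_\tau(\theta),d_\tau(\theta,w))$ be the result of running $\mathtt D_\tau$ on the inputs $(\theta_i,w_i)$. Thus $\mathtt D_\tau$ with $\tau>0$ is ordinary AD after every maximum has been replaced by a softmax, while $\mathtt D_0$ acts on the original program.

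**Removing higher types.** *Basic expressions* are given by the following grammar, in which all variables have type $\mathtt R$:
$$e::=x\mid r\mid\varphi(e,\dots,e)\mid\mathtt{int}(\lambda x.e)\mid\mathtt{max}(\lambda x.e).$$
By induction, they denote locally Lipschitz functions.

**Definition 1 (Open Logical Predicate).** For an environment $\Theta$ of real variables, define sets $\mathcal B^\Theta_\sigma$ of terms $\Theta\vdash t:\sigma$ as follows.

- $t\in\mathcal B^\Theta_{\mathtt R}$ if $t$ is βη-equal to a basic expression over $\Theta$.
- $t\in\mathcal B^\Theta_{\sigma_1\times\sigma_2}$ if $t.i\in\mathcal B^\Theta_{\sigma_i}$ for $i=1,2$.
- $t\in\mathcal B^\Theta_{\sigma_1\to\sigma_2}$ if $ts\in\mathcal B^{\Theta'}_{\sigma_2}$ for all $\Theta'\supseteq\Theta$ and $s\in\mathcal B^{\Theta'}_{\sigma_1}$.

The environment is allowed to grow, as in Kripke logical relations [10], because the new constants bind a variable.

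**Lemma 1 (Fundamental Lemma).** *Every program is βη-equal to a basic expression.*

*Proof.* The predicates are invariant under βη-equality and grow with $\Theta$. The usual induction shows that substituting members of the predicates for the free variables of a term gives a member of the predicate. Only the constants need attention. If $s\in\mathcal B^\Theta_{\mathtt R\to\mathtt R}$ and $x$ is fresh, then $sx$ equals a basic expression $e$. So $\mathtt{int}\,s$ equals $\mathtt{int}(\lambda x.e)$, and likewise for $\mathtt{max}$. Conclude with the identity substitution. ∎

All our interpretations respect βη-equality. We may therefore reason by induction on basic expressions.

## 3 A Gap Between Two Invariants

It is tempting to differentiate a maximum by reading the tangent at a maximizer. Consider
$$\max_{x\in[0,1]}\big((x-\theta)-3\,\mathrm{relu}(x-\theta)\big).$$
This vanishes for $0<\theta<1$. If relu is given slope $\alpha$ at zero, the tangent at the maximizer is $3\alpha-1$. Each of the usual choices $\alpha=0,\frac12,1$ is therefore wrong on the whole interval. Maximization seeks out exactly the points that an almost-everywhere theorem ignores.

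Two invariants are known to help.

The first is having a conservative field, that is, a set-valued gradient obeying the chain rule along curves. This passes through integrals [4]. However, Pauwels [13] showed that the natural formula for a maximum can turn a conservative field into one that is not conservative.

The second is definability in an o-minimal structure, under which that formula is valid [13]. Integrals of globally subanalytic functions are definable [6]. To our knowledge, no theorem keeps definability through repeated alternations of integration and maximization. For general smooth primitives definability fails at once, since every closed set is the zero set of a smooth function.

Our invariant lies between the two. It keeps the counting bounds of semialgebraic geometry, but only up to a prescribed error.

## 4 Warming Up: Integrating Semialgebraic Functions

The *complexity* of a semialgebraic set is the least $N\ge2$ such that the set is a Boolean combination of sign conditions on at most $N$ polynomials of degree at most $N$. The complexity of a function is that of its graph.

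We use three standard facts. The number of variables is fixed, and the exponents $O(1)$ may depend on it.

- **(S1)** A set defined by a fixed first-order formula from sets of complexity at most $N$ has complexity $N^{O(1)}$ [2, Ch. 14]. The usual semialgebraic choice functions are first-order definable, so they obey the same bound.
- **(S2)** For $N$ polynomials of degree at most $N$, there is a cylindrical decomposition into $N^{O(1)}$ cells of complexity $N^{O(1)}$ on which all signs are constant [2, Chs. 5, 11]. The same bounds therefore hold for connected components.
- **(S3)** Inside a fixed box, the $\rho$-neighbourhood of the zero set of a nonzero polynomial of degree at most $N$ has volume at most $N^{O(1)}\rho$ [18].

For rational coefficients, the constructions in (S1) and (S2) take polynomial time. In this section, distances are measured in the maximum norm.

**Theorem 1 (Approximate Integration).** *Let $h:[0,1]^n\times[0,1]\to[-1,1]$ be semialgebraic of complexity at most $N$, and let $g(\theta)=\int_0^1h(\theta,x)\,dx$. For each $\ell\ge1$ there is a semialgebraic $\hat g:[0,1]^n\to\mathbb R$ of complexity $(N\ell)^{O(1)}$ with the following property. For every $\theta$ there is $\tilde\theta\in[0,1]^n$ such that*
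$$|\theta-\tilde\theta|\le2^{-\ell},\qquad|\hat g(\theta)-g(\tilde\theta)|\le2^{-\ell}.$$

Quadrature alone does not prove this, because a sum of many algebraic functions can have exponential degree. We will approximate all the summands by polynomials in common coordinates before adding them.

Fix $r\ge2$. Divide each interval $[2^{-j-1},2^{-j}]$ with $1\le j<r$ into twelve equal parts, and add the mirror images of these parts about $\frac12$. The resulting $O(r)$ *grid intervals* cover $[2^{-r},1-2^{-r}]$.

On each grid interval $I$, take $r$ equally spaced nodes $s_{I,j}$, including the endpoints. Their Lagrange polynomials $L_{I,j}$ are bounded on $I$ by $\binom{r-1}{j}$, so $\sum_j|L_{I,j}|\le2^r$ there.

**Lemma 2.** *Let $h_1,\dots,h_N:[0,1]^n\times[0,1]\to[-1,1]$ have complexity at most $N$. There are semialgebraic functions $0=a_0\le\dots\le a_K=1$ on $[0,1]^n$, with $K$ and their complexities at most $(Nr)^{O(1)}$, such that each function*
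$$\phi(s)=h_m\big(\theta,(1-s)a_i(\theta)+s\,a_{i+1}(\theta)\big)$$
*is within $2^{-r}$ of its Lagrange interpolant on each grid interval.*

*Proof.* Let $\mathcal P$ consist of the polynomials $P(\theta,x,y)$ defining the graphs, together with all their derivatives in $y$.

Each point of a graph is isolated in its vertical line. Hence some defining polynomial vanishes there without vanishing on the whole line. Differentiating in $y$, we find $P\in\mathcal P$ with $P=0$ and $P_y\ne0$ at that point.

By implicit differentiation, the $j$-th derivative in $x$ of a simple root of $P$ equals $R_{P,j}/P_y^{2j-1}$, where $R_{P,j}$ is a polynomial of degree at most $2jN$. Apply (S2) to $\mathcal P$, to all $R_{P,r}$ and $R_{P,r+1}$, and to the faces of the cube. Let the $a_i(\theta)$ list the resulting cuts of $[0,1]$ in the variable $x$, padded with copies of $1$.

Between consecutive cuts, $h_m(\theta,\cdot)$ is a continuous simple root of a single $P$. So $\phi$ is smooth on $(0,1)$, and both $\phi^{(r)}$ and $\phi^{(r+1)}$ have constant sign. This also holds when the two cuts coincide. In particular, $|\phi^{(r)}|$ is monotone.

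Let $s$ be at distance $d$ from $\{0,1\}$. Then $|\phi^{(r)}|\ge|\phi^{(r)}(s)|$ on an interval of length $d$. Every $r$-th finite difference of $\phi$ has absolute value at most $2^r$. Therefore
$$|\phi^{(r)}(s)|\le(2r/d)^r\le r!\,(2e/d)^r .$$
A grid interval is at least twelve times its length away from $\{0,1\}$. The interpolation error is thus at most $(2e/12)^r\le2^{-r}$. ∎

Write $k_{m,i,I,j}(\theta)$ for the value of $\phi$ at $s_{I,j}$. These *samples* are semialgebraic functions of $\theta$. Their number and their complexities are $(Nr)^{O(1)}$.

**Lemma 3.** *Let $h_1,\dots,h_N:[0,1]^n\to[-1,1]$ have complexity at most $N$, and let $\ell\ge1$. There are $(N\ell)^{O(1)}$ polynomial maps $[0,1]^n\to\mathbb R^n\times\mathbb R^N$ of degree $O(\ell)$ such that:*

1. *every value of these maps is within $2^{-\ell}$ of a point $(\theta,h_1(\theta),\dots,h_N(\theta))$;*
2. *every $\theta\in[0,1]^n$ is within $2^{-\ell}$ of the first component of some value.*

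*The implied constants depend only on $n$.*

*Proof.* We use induction on $n$. For $n=0$, round the constants $h_m$ to rationals.

For $n>0$, write $\theta=(\theta',x)$ and apply Lemma 2 with $r=\ell+2$. Apply the induction hypothesis, with precision $2^{-2r}$, to the cuts and the samples. Denote the components of a resulting map by $\hat\theta',\hat a_i,\hat k_{m,i,I,j}$. For each such map, each $i$ and each $I$, form
$$(z,s)\longmapsto\Big(\hat\theta'(z),\ (1-s)\hat a_i(z)+s\,\hat a_{i+1}(z),\ \Big(\sum_jL_{I,j}(s)\,\hat k_{m,i,I,j}(z)\Big)_m\Big),$$
where $s\in I$, and rescale $I$ to $[0,1]$.

For each $z$, there is a point $\theta''$ whose coordinates, cuts and samples are all approximated within $2^{-2r}$. This gives (1), with error at most $2^{-r}+2^r2^{-2r}\le2^{-\ell}$.

For (2), choose a map and a point $z$ with $\hat\theta'(z)$ within $2^{-2r}$ of $\theta'$. The number $x$ lies between two consecutive cuts over the corresponding $\theta''$. So it is within $2^{-r}$ of $(1-s)a_i(\theta'')+s\,a_{i+1}(\theta'')$ for some $s$ in a grid interval. ∎

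*Proof of Theorem 1.* Apply Lemma 2 to $h$ with $r=\ell+3$, and integrate the interpolants. For every $\theta$, the value $g(\theta)$ is within $3\cdot2^{-r}$ of
$$\sum_{i,I,j}\Big(\int_IL_{I,j}\Big)\,b_{i,I,j}(\theta),\qquad\text{where } b_{i,I,j}=(a_{i+1}-a_i)\,k_{i,I,j}.$$
The absolute values of the coefficients sum to at most $K2^r$.

Apply Lemma 3 to the functions $b_{i,I,j}$, with precision $\delta=2^{-2r-K}$. In each resulting map, replace the components that approximate the $b_{i,I,j}$ by their displayed linear combination. We obtain polynomial maps into $\mathbb R^{n+1}$.

The dimension is now fixed. By (S1), the union $S$ of their images has complexity $(N\ell)^{O(1)}$. Put
$$\hat g(\theta)=\max\{y:(z,y)\in S,\ |z-\theta|\le\delta\}.$$
This is defined by (2). By (1), it is within $4\cdot2^{-r}$ of $g(\tilde\theta)$ for some $\tilde\theta$ within $2\delta$ of $\theta$. ∎

**Corollary 1.** *Fix a box $Q$ and a program whose numerals are rational and whose primitives are rational polynomials, $\exp$, $\sin$ and $\cos$. Its value at a rational $\theta\in Q$ can be computed within $2^{-\ell}$ in time polynomial in $\ell$ and the bit length of $\theta$.*

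*Proof.* We show by induction on basic expressions that, on each fixed rational box, a semialgebraic approximation within $2^{-\ell}$ with rational coefficients is computable in time polynomial in $\ell$. Each subexpression is bounded and Lipschitz on the relevant box, so $\ell+O(1)$ bits suffice for it.

For a primitive, compose the approximations with a Taylor polynomial of degree $O(\ell)$. For a maximum, take the supremum of the approximation. Both steps are instances of (S1).

For an integral, rescale and apply Theorem 1. The Lipschitz bound absorbs the displacement of $\theta$. The proof of that theorem has recursion depth $n$. It uses polynomially many applications of (S1) and (S2), polynomial arithmetic in a fixed number of variables, and rounding of real algebraic numbers. It therefore runs in polynomial time.

Finally, evaluate the approximation at $\theta$ by bisection. ∎

The exponent depends on the program. For general polynomial-time smooth primitives, the same conclusion would imply $\mathrm P=\mathrm{NP}$ [8].

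## 5 A Containment Theorem

A *field* on $\mathbb R^n$ is a locally bounded set-valued map $J$ into $\mathbb R^n$ with closed graph and nonempty convex values. From now on, norms are Euclidean.

**Theorem 2 (Containment Theorem).** *Let $f:\mathbb R^n\to\mathbb R$ be denoted by a program with $C^\infty$ primitives. There is a field $J$ with the following properties.*

**(a)** *For every absolutely continuous curve $\gamma$ and almost every $t$, we have $(f\circ\gamma)'(t)=u\cdot\gamma'(t)$ for all $u\in J(\gamma(t))$.*

**(b)** *The set $Z$ on which $J$ is not a singleton is a countable union of compact sets of upper box dimension at most $n-1$. Outside $Z$, the function $f$ is differentiable and $J=\{\nabla f\}$.*

**(c)** *For each box $Q$, the set $\{f(\theta):\theta\in Q,\ 0\in J(\theta)\}$ has box dimension zero.*

Property (a) says that $J$ is conservative for $f$. By (b), $J$ contains the Clarke subdifferential, so (a) and (c) hold for that subdifferential too. The bound $n-1$ is attained by $\mathrm{relu}(\theta_1)$.

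We first define an invariant, then show that it implies (a)–(c), and finally show that every construct preserves it.

### 5.1 Tame Pairs

We consider numbers and sets that depend on a parameter $\varepsilon\in(0,1)$, which we leave implicit.

- A nonnegative number is *slow* if it is $O(\varepsilon^{-\eta})$ for every $\eta>0$.
- A number is *small* if its absolute value is at most $\varepsilon$ times a slow number.
- A set is *simple* if it is semialgebraic of slow complexity and bounded independently of $\varepsilon$. A function is simple if its graph is.

Polynomials in slow numbers are slow. A slow multiple of a small number is small.

An *arc* is a semialgebraic map $c=(\theta,y,u)$ from a bounded interval to $\mathbb R^n\times\mathbb R\times\mathbb R^n$. It need not be continuous. Its *defect* is
$$\int|y'-u\cdot\theta'|\,dt,$$
where the finitely many points of non-differentiability are ignored.

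**Definition 2.** A simple set $\Lambda\subseteq\mathbb R^n\times\mathbb R\times\mathbb R^n$ is *tight* if, for every slow $N$, the supremum of the defects of arcs in $\Lambda$ of complexity at most $N$ is small.

A locally Lipschitz function $f$ and a field $J$ form a *tame pair* if every box $Q$ has a *witness*. This is a tight set $\Lambda$ such that:

1. $(\theta,f(\theta),u)\in\Lambda$ for all $\theta\in Q$ and $u\in J(\theta)$;
2. the supremum of $|y-f(\theta)|$ over $\Lambda$ is small.

Whenever we *choose* points as functions of a parameter, we use (S1), so slow complexity is preserved. By (S1) and (S2), the domain of an arc of slow complexity splits, up to finitely many points, into a slow number of *regular intervals*. On each of them, all coordinates are $C^1$ and monotone, and $y'-u\cdot\theta'$ has constant sign. If the arc lies in a simple set, its coordinates have variation $O(1)$ on each regular interval.

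**Lemma 4.** *If $\Lambda$ is tight, then so are its closed $\delta$-neighbourhood for small $\delta$, and the set obtained by taking the convex hull in $u$ over each $(\theta,y)$.*

*Proof.* Given an arc $c$ in the neighbourhood, choose an arc $\tilde c$ in $\Lambda$ within $\delta+\varepsilon$ of it. On an interval regular for both,
$$\int(y'-u\cdot\theta')-\int(\tilde y'-\tilde u\cdot\tilde\theta')=[y-\tilde y]-\int(u-\tilde u)\cdot\theta'-\int\tilde u\cdot(\theta-\tilde\theta)' .$$
Each term on the right is $O(\delta+\varepsilon)$, the last after integration by parts. The first integrand on the left has constant sign. Summing over the intervals therefore bounds the defect of $c$ by that of $\tilde c$ plus a small number.

For the convex hull, use Carathéodory's theorem to choose arcs $(\theta,y,u_j)$ in $\Lambda$, for $0\le j\le n$, with $u$ in the convex hull of the $u_j$. The defect of $(\theta,y,u)$ is at most the sum of their defects. ∎

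In particular, we may always take witnesses to be compact.

### 5.2 What Tameness Gives

Tightness concerns only arcs of low complexity, whereas (a) concerns arbitrary curves. The next lemma connects the two.

**Lemma 5.** *For each $m$ there is a constant $M$ with the following property. Let $S\subseteq\mathbb R^m$ be compact, simple and of dimension at most $d$. Then there are a compact simple set $S'\subseteq S$ of dimension less than $d$ and a slow number $N$ such that, whenever $\operatorname{dist}(z,S')>(2M+1)r$:*

- *$S\cap B(z,r)$ is covered by at most $N$ subsets of $S$, called sheets;*
- *any two points $p,q$ of one sheet are joined in $S$ by a continuous semialgebraic path of complexity at most $N$ and length at most $M|p-q|$.*

*Proof.* For each coordinate projection $\pi:\mathbb R^m\to\mathbb R^d$, let $S_\pi$ be the set of points near which $S$ is the image of a local $C^1$ section of $\pi$ whose derivative has norm less than $M$. This set is simple and open in $S$.

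By compactness of the Grassmannian, we can fix $M=M(m)$ so that the sets $S_\pi$ cover all points at which $S$ is a $C^1$ manifold of dimension $d$. Let $S'$ be the union of $S\setminus\bigcup_\pi S_\pi$ and the frontiers $\overline{S_\pi}\setminus S_\pi$. It is compact and simple, and has dimension less than $d$.

Let $p\in S_\pi\cap B(z,r)$ and $U=B(\pi z,r)$. Starting at $p$, lift a segment from $\pi p$ to a point of $U$. The lift has length at most $2Mr$, so it stays away from $S'$ and continues to the end. Since $\pi$ is a local diffeomorphism on $S_\pi$, these lifts define a section $\sigma:U\to S_\pi$ through $p$. This section is $M$-Lipschitz.

The sheets are the sets $\sigma(U)$. A section is determined by its value over $\pi z$. The fibre $S_\pi\cap\pi^{-1}(\pi z)$ is discrete, so it has slow cardinality by (S2).

Two points of a sheet are joined by the lift of the segment $T$ between their projections. This lift is a connected component of $S_\pi\cap\pi^{-1}(T)$, so it has slow complexity by (S2). ∎

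**Proposition 1.** *Every tame pair satisfies (a), (b) and (c).*

*Proof of (a).* After reparametrizing by arc length, we may assume that $p(t)=(\gamma(t),f(\gamma(t)))$ is $1$-Lipschitz on a compact interval. Let $\Lambda$ be a witness for a box containing $\gamma$, and let $M=M(n+1)$.

Suppose that the identity fails on a non-null set. Consider a time $t$ of failure at which $p'(t)$ exists. There are rational $u_0$ and $\rho>0$ such that $J(\gamma(t))$ meets $\overline B(u_0,\rho)$ and $|\xi\cdot p'(t)|>2M\rho$, where $\xi=(-u_0,1)$.

A countable decomposition now gives fixed $u_0,\rho$ and a set $E$ of positive outer measure such that $J(\gamma(t))$ meets this ball for all $t\in E$, and
$$|\xi\cdot(p(s)-p(t))|\ge2M\rho\,|s-t|\qquad(s,t\in E).\tag{1}$$

The compact simple set
$$S_0=\{(\theta,y):(\theta,y,u)\in\Lambda\text{ for some }u\in\overline B(u_0,\rho)\}$$
contains $p(E)$. Take a continuous path of slow complexity and length $\lambda$ in $S_0$, with endpoints $q_1,q_2$. Choosing $u$ along it and using tightness gives
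$$|\xi\cdot(q_1-q_2)|\le\rho\lambda+\text{small}.\tag{2}$$

*Claim.* For each compact simple $S\subseteq S_0$ and each $a\in(0,1)$, the outer measure of $\{t\in E:\operatorname{dist}(p(t),S)\le\varepsilon^a\}$ tends to zero with $\varepsilon$.

We use induction on a bound for $\dim S$, starting from the empty set. Let $S'$ be given by Lemma 5. The induction hypothesis lets us discard the times at which $\operatorname{dist}(p(t),S')\le\varepsilon^{a/4}$.

Put $r=\varepsilon^{a/2}$, and divide the time interval into $O(1/r)$ pieces of length at most $r/2$. Consider a piece containing a remaining time $t_0$. For $\varepsilon$ close to zero, Lemma 5 applies to $B(p(t_0),r)$. For every remaining time $t$ in the piece, a point of $S$ nearest to $p(t)$ lies in this ball.

Suppose that the nearest points for $s$ and $t$ lie on one sheet. They are joined by a path of length at most $M(|s-t|+2\varepsilon^a)$. By (1) and (2),
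$$2M\rho\,|s-t|\le M\rho\,|s-t|+O(\varepsilon^a).$$
So each sheet accounts for a set of times of diameter $O(\varepsilon^a)$. The total measure is $O(N\varepsilon^a/r)$, which tends to zero. This proves the claim.

Taking $S=S_0$ shows that $E$ is null, a contradiction.

*Proof of (b).* Fix a box $Q$ with witness $\Lambda$, an index $i$, and $c>0$. Let $Z'$ be the compact set of $\theta\in Q$ for which some $u,\tilde u\in J(\theta)$ satisfy $u_i-\tilde u_i\ge c$. The set $Z$ is a countable union of sets of this form. Moreover, $Z'$ lies in the simple set
$$W=\{\theta:\ (\theta,y,u),(\theta,y,\tilde u)\in\Lambda\text{ and }u_i-\tilde u_i\ge c\text{ for some }y,u,\tilde u\}.$$

Over a segment in $W$ of length $\lambda$ parallel to the $i$-th axis, choose $y,u,\tilde u$. The defects of the two resulting arcs sum to at least $c\lambda$. Hence $\lambda$ is small.

Every point of $W$ is therefore within a small distance of the boundary of $W$. That boundary lies in the zero set of a nonzero polynomial of slow degree. By (S3), the $\varepsilon$-neighbourhood of $Z'$ has small volume. This is the required bound on its box dimension.

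If $J(\theta)=\{u\}$, then all values of $J$ near $\theta$ are close to $u$. Applying (a) to segments shows that $f$ is differentiable at $\theta$ with gradient $u$.

*Proof of (c).* The values in question lie in $\{y:(\theta,y,0)\in\Lambda\text{ for some }\theta\}$. This set is a union of a slow number of intervals. Over one such interval, choose $\theta$ as a function of $y$. The defect of the arc $y\mapsto(\theta(y),y,0)$ is the length of the interval, which is therefore small. So a slow number of intervals of length $\varepsilon$ covers the values. ∎

### 5.3 Every Construct Preserves Tameness

Variables and numerals form tame pairs with their gradients. The exact graph is a witness, with defect zero. Three cases remain.

**Lemma 6 (Primitives).** *If $(f_1,J_1),\dots,(f_k,J_k)$ are tame and $\varphi$ is $C^\infty$, then $\varphi(f_1,\dots,f_k)$ forms a tame pair with the field*
$$J(\theta)=\sum_i\partial_i\varphi\big(f_1(\theta),\dots,f_k(\theta)\big)\,J_i(\theta).$$

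*Proof.* Take witnesses $\Lambda_i$ for $Q$, and a fixed box containing all tuples of their $y$-coordinates. For each $r$, Taylor polynomials of degree $r$ on a half-open grid with $O_r(\varepsilon^{-k/r})$ cells approximate $\varphi$ and $\nabla\varphi$ on this box within $\varepsilon$.

For each $\varepsilon$, take the approximation $(\hat\varphi,\nabla\hat\varphi)$ of least complexity among these, with the gradient computed cell by cell. Since every $r$ is available, this complexity is slow. Put
$$A=\Big\{\Big(\theta,\hat\varphi(y),\sum_i\partial_i\hat\varphi(y)\,u_i\Big):\ (\theta,y_i,u_i)\in\Lambda_i\text{ for all }i\Big\}.$$

Given an arc in $A$, choose the $y_i$ and $u_i$ along it. On each of finitely many intervals, $y$ stays in one cell. By the chain rule, the defect of the arc is at most a constant times the sum of the defects of the arcs $(\theta,y_i,u_i)$. So $A$ is tight. By Lemma 4, a suitable $O(\varepsilon)$-neighbourhood of $A$ is a witness. ∎

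In the next two lemmas, $(f,J)$ is a tame pair on $\mathbb R^n\times\mathbb R$. We write its arguments as $(\theta,x)$ and the elements of $J$ as $(u,v)$.

Fix a compact witness $\Lambda$ for $Q\times[0,1]$, and a small $\delta$ with $|y-f(\theta,x)|\le\delta$ on $\Lambda$. For $(\theta,x)\in Q\times[0,1]$, let $\hat f(\theta,x)$ be the largest $y$-coordinate of a point of $\Lambda$ over $(\theta,x)$. Then $\hat f$ is simple and within $\delta$ of $f$.

**Lemma 7 (Maximization).** *The function $m(\theta)=\max_{x\in[0,1]}f(\theta,x)$ forms a tame pair with $J_{\max}(\theta)=\operatorname{conv}R(\theta)$, where*
$$R(\theta)=\{u:\ (u,v)\in J(\theta,x)\text{ and }v\,x(1-x)=0\text{ for some }v\text{ and some maximizer }x\}.$$

*Proof.* The map $R$ is locally bounded and has closed graph. To see that it is nonempty, take a maximizer $x$. If $x$ is an endpoint, there is nothing to prove. Otherwise, apply (a) in the direction of $x$. It gives elements of $J$ with $v\ge0$ arbitrarily close to $x$ on the left, and with $v\le0$ on the right. By closedness and convexity, $J(\theta,x)$ contains an element with $v=0$. So $J_{\max}$ is a field.

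Let $\hat m(\theta)=\sup_x\hat f(\theta,x)$. Let $A$ consist of the triples $(\theta,y,u)$ with $\theta\in Q$ and $y\ge\hat m(\theta)-\delta$ such that, for some $x\in[0,1]$ and some $v$,
$$(\theta,x,y,u,v)\in\Lambda,\qquad v\,x(1-x)=0 .$$
The set $A$ is simple and contains $(\theta,m(\theta),u)$ for every $\theta\in Q$ and $u\in R(\theta)$. On $A$ we have $|y-m(\theta)|\le2\delta$.

Given an arc in $A$, choose $x$ and $v$ along it. Then $vx'=0$ almost everywhere, so the arc has the same defect as its lift to $\Lambda$. Thus $A$ is tight. By Lemma 4, its convex hull in $u$ is a witness. ∎

**Lemma 8 (Integration).** *Let $h(\theta,x,w)=\max\{u\cdot w:(u,v)\in J(\theta,x)\}$. The function $g(\theta)=\int_0^1f(\theta,x)\,dx$ forms a tame pair with*
$$J_{\rm int}(\theta)=\Big\{u:\ u\cdot w\le\int_0^1h(\theta,x,w)\,dx\ \text{ for all }w\Big\}.$$

*Proof.* The integral of $h$ is sublinear in $w$. By Fatou's lemma, it is upper semicontinuous in $\theta$. So $J_{\rm int}$ is a field, and this integral is its support function.

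For $(\theta,x)\in Q\times[0,1]$, put
$$h_\rho(\theta,x,w)=\max\{u\cdot w:(\tilde\theta,x,y,u,v)\in\Lambda,\ |\tilde\theta-\theta|\le\rho\}.$$
These functions are uniformly Lipschitz in $w$. Whenever $\theta,\tilde\theta\in Q$ and $|\tilde\theta-\theta|\le\varepsilon$,
$$h(\theta,x,w)\le h_\varepsilon(\tilde\theta,x,w)\le h_{2\varepsilon}(\theta,x,w).$$

After rescaling, apply Theorem 1 with $\ell=\log_2(1/\varepsilon)+O(1)$, first to $\hat f$ and then to $h_\varepsilon$. In the second case the parameters are $(\theta,w)\in Q\times[-1,1]^n$. We obtain simple functions $\hat g$ and $H$, a small $\delta'$ and a constant $C$ such that $|\hat g-g|\le\delta'$ and
$$\int_0^1h\,dx-C\varepsilon\ \le\ H\ \le\ \int_0^1h_{2\varepsilon}\,dx+C\varepsilon .$$

Define the simple set
$$A=\{(\theta,y,u):\ \theta\in Q,\ |y-\hat g(\theta)|\le\delta',\ u\cdot w\le H(\theta,w)+C\varepsilon\text{ for all }w\in[-1,1]^n\}.$$
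It satisfies conditions 1 and 2 of Definition 2. By homogeneity, every point of $A$ satisfies
$$u\cdot w\le\int_0^1h_{2\varepsilon}(\theta,x,w)\,dx+2C\varepsilon|w|\qquad(w\in\mathbb R^n).\tag{3}$$

It remains to prove tightness. Let $I$ be a regular interval of an arc $(\theta,y,u)$ in $A$ of slow complexity. Write $\Delta$ for the increment over $I$.

Fix $x\in[0,1]$ and a sign $\sigma=\pm1$. For $t\in I$, choose a point $(\tilde\theta,x,\tilde y,\tilde u,\tilde v)\in\Lambda$ attaining $h_{2\varepsilon}(\theta(t),x,\sigma\theta'(t))$. The arc $(\theta,x,\tilde y,\tilde u,\tilde v)$ lies in the $2\varepsilon$-neighbourhood of $\Lambda$. Its complexity has a slow bound independent of $x$ and $I$. Since $x$ is constant, Lemma 4 shows that $\int_I|\tilde y'-\tilde u\cdot\theta'|$ is small, uniformly in $x$ and $I$.

The function $\tilde y$ has a slow number of discontinuities. It stays within a small distance of the continuous function $f(\theta(t),x)$. Hence $\int_I\tilde y'$ differs from $\Delta f(\theta,x)$ by a small number. It follows that, uniformly in $x$,
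$$\int_Ih_{2\varepsilon}(\theta,x,\sigma\theta')\,dt\le\sigma\,\Delta f(\theta,x)+\text{small}.$$

Integrate over $x$, and use (3) together with $\int_I|\theta'|=O(1)$. For both signs,
$$\sigma\int_Iu\cdot\theta'\le\sigma\,\Delta g(\theta)+\text{small}.$$
Also, $\Delta y-\Delta g(\theta)$ is small. Therefore $\int_I(y'-u\cdot\theta')$ is small. The integrand has constant sign on $I$, and the number of intervals is slow. So the defect is small. ∎

*Proof of Theorem 2.* By Lemma 1, $f$ is denoted by a basic expression. Lemmas 6–8 construct, by induction on that expression, a field $J$ such that $(f,J)$ is tame. Apply Proposition 1. ∎

## 6 Automatic Differentiation

Fix a program with $C^\infty$ primitives denoting $f$. Let $J$ be the field just constructed, and let $Z$ be its exceptional set.

**Theorem 3 (Correctness of AD).**

1. *We have $f_0=f$. For all $\theta$ and $w$, there is $u\in J(\theta)$ with $d_0(\theta,w)=u\cdot w$.*
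2. *For $\tau>0$, the function $f_\tau$ is smooth and $d_\tau(\theta,w)=\nabla f_\tau(\theta)\cdot w$. If $\theta_k\to\theta$ and $0<\tau_k\to0$, then*
$$f_{\tau_k}(\theta_k)\to f(\theta),\qquad\operatorname{dist}\big(\nabla f_{\tau_k}(\theta_k),J(\theta)\big)\to0 .$$

*In particular, outside the set $Z$ of Hausdorff dimension at most $n-1$,*
$$d_0(\theta,w)=\lim_{\tau\downarrow0}d_\tau(\theta,w)=\nabla f(\theta)\cdot w\qquad\text{for all }w.$$

The proof rests on the fact that softmax weights balance the slopes on the two sides of a kink.

**Lemma 9.** *In the setting of Lemma 7, fix $\theta$ and put*
$$\Gamma=\{(x,u,v):x\in[0,1],\ (u,v)\in J(\theta,x)\}.$$
*Let $g_k$ be Lipschitz functions converging uniformly to $f(\theta,\cdot)$ on $[0,1]$. Let $u_k:[0,1]\to\mathbb R^n$ be Borel functions such that*
$$\operatorname*{ess\,sup}_x\ \operatorname{dist}\big((x,u_k(x),g_k'(x)),\Gamma\big)\to0 .$$
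*Let $0<\tau_k\to0$, and let $\mu_k$ be the probability measure on $[0,1]$ with density proportional to $e^{g_k/\tau_k}$. Then every cluster point of $\int u_k\,d\mu_k$ lies in $J_{\max}(\theta)$.*

*Proof.* Pass to a subsequence along which the integrals converge and the law of $(x,u_k(x),g_k'(x))$ under $\mu_k$ converges weakly. The limit $\nu$ is a probability measure on the compact set $\Gamma$.

Its first marginal $\mu$ is concentrated on the maximizers of $f(\theta,\cdot)$. Indeed, the $\mu_k$-mass of $\{x:f(\theta,x)<m(\theta)-c\}$ tends to zero for every $c>0$.

For every $C^1$ function $\psi$ with compact support in $(0,1)$, integration by parts gives
$$\int\psi\,g_k'\,d\mu_k=-\tau_k\int\psi'\,d\mu_k\longrightarrow0 .$$
Let $(\bar u(x),\bar v(x))$ be the conditional mean of $(u,v)$ given $x$ under $\nu$. The display shows that $\bar v(x)=0$ for $\mu$-almost every $x\in(0,1)$. By convexity, $(\bar u(x),\bar v(x))\in J(\theta,x)$.

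So $\bar u(x)\in R(\theta)$ almost surely. The limit $\int\bar u\,d\mu$ therefore lies in the convex hull of the compact set $R(\theta)$. ∎

*Proof of Theorem 3.* Both parts are proved by induction on basic expressions. Variables, numerals and primitives are immediate from the definition of $J$. In the remaining cases, $(f,J)$ denotes the pair for the body of the integral or maximum.

For part 1, we add to the induction hypothesis that $d_0$ is Borel. Parametric integration preserves this property. So does the upper limit in $\mathtt D_0\mathtt{max}$, because $\langle\dot g\rangle_\tau$ is continuous in $\tau$.

Fix $\theta$ and $w$, and let $\dot g(x)$ be the tangent returned by the body. By induction, some $(u,v)\in J(\theta,x)$ satisfies $u\cdot w=\dot g(x)$. Taking the one of least norm gives a Borel selection $(u(x),v(x))$.

For an integral, the result is $\big(\int_0^1u\big)\cdot w$, and $\int_0^1u\in J_{\rm int}(\theta)$. For a maximum, property (a) gives $v(x)=\partial_xf(\theta,x)$ for almost every $x$. Apply Lemma 9 with $g_k=f(\theta,\cdot)$, with $u_k=u$, and with temperatures realizing the upper limit.

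For part 2, smoothness and the formula for $d_\tau$ follow by differentiating under the integral sign. Put
$$g_k(x)=f_{\tau_k}(\theta_k,x),\qquad u_k(x)=\nabla_\theta f_{\tau_k}(\theta_k,x).$$
The induction hypothesis applies along every convergent subsequence of points $(\theta_k,x_k)$. By compactness of $[0,1]$, both uniform convergence hypotheses of Lemma 9 hold.

For a maximum, uniform convergence gives $\tau_k\log\int e^{g_k/\tau_k}\to m(\theta)$, and Lemma 9 handles the gradients. For an integral, the values converge, and Fatou's lemma gives
$$\limsup_k\int_0^1u_k\cdot w\,dx\le\int_0^1h(\theta,x,w)\,dx\qquad\text{for every }w.$$
So every cluster point of the bounded sequence $\int u_k$ lies in $J_{\rm int}(\theta)$.

The final assertion follows from Theorem 2(b). ∎

Since part 2 holds at every point, it also controls algorithms whose iterates approach $Z$.

**Corollary 2 (Gradient Descent).** *Let $0<\tau_k\to0$. Let $\alpha_k>0$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, and let $\zeta_k$ be errors such that $\sum\alpha_k\zeta_k$ converges. Suppose that the sequence*
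$$\theta_{k+1}=\theta_k-\alpha_k\big(\nabla f_{\tau_k}(\theta_k)+\zeta_k\big)$$
*is bounded. Then $f(\theta_k)$ converges, and every cluster point $\bar\theta$ satisfies $0\in J(\bar\theta)$.*

*Proof.* Under these assumptions on steps, errors and iterates, the theorem of Davis, Drusvyatskiy, Kakade and Lee [7, Thm. 3.2] gives the conclusion once three conditions hold:

1. The search directions are bounded, and their Cesàro means approach $-J(\bar\theta)$ along each subsequence with $\theta_k\to\bar\theta$.
2. A dense set of reals is not attained by $f$ at points where $0\in J$.
3. Along solutions of $z'\in-J(z)$, the function $f$ is nonincreasing, and it is nonconstant if $0\notin J(z(0))$.

That theorem asks for a Lyapunov function bounded below, for which we take $\arctan f$.

Condition 1 follows from Theorem 3 and the convexity of $J$. Condition 2 follows from (c). Condition 3 follows from (a), which gives $(f\circ z)'=-|z'|^2$ almost everywhere. ∎

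The condition on the errors holds almost surely for martingale noise of bounded variance. No relation between $\tau_k$ and $\alpha_k$ is needed. As usual with conservative fields, $0\in J(\bar\theta)$ can be weaker than Clarke criticality.

## 7 On Finite Smoothness

Lemma 6 uses Taylor expansions of every order. This is unavoidable.

**Theorem 4.** *Fix a finite $k\ge1$, and allow all $C^k$ functions as primitives.*

1. *Every Lipschitz function on $[0,1]^n$ is the restriction of the denotation of a program.*
2. *For some program, $\mathtt D_0$ returns a wrong derivative on a set of positive Lebesgue measure.*

A Lipschitz function can be non-differentiable on a set of full Hausdorff dimension. So part 1 refutes Theorem 2(b) for $C^k$ primitives, whatever field is chosen.

*Proof of part 1.* We may assume that the function $g$ is $1$-Lipschitz for the maximum norm. Put $s=2k+1$ and $m=ns$. Subdivide $[0,1]^n$ repeatedly, so that a cube of generation $j$ has side $2^{-sj}$ and $2^m$ children.

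For a cube $q$ with centre $z_q$ and side $\lambda$, put $p_q=(z_q,g(z_q)+\lambda)$. If $q'$ is a child of $q$, then $p_q$ and $p_{q'}$ both lie in the convex set
$$\{(z,y):z\in[0,1]^n,\ y\ge g(z_{q'})+|z-z_{q'}|_\infty\}.$$
So the segment between them lies in the epigraph of $g$.

Assign to each cube $q$ of generation $j$ a cube $T_q\subseteq[0,1]^m$ of side $4^{-j}$. The root receives $[0,1]^m$. The children of $q$ receive cubes centred in the $2^m$ half-size subcubes of $T_q$.

For each child $q'$, let $\chi_{q'}$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It equals $1$ on $T_{q'}$ and is supported in the interior of the corresponding half-size subcube. Define
$$\psi=(\psi_1,\psi_2)=p_{\rm root}+\sum_{q'}\big(p_{q'}-p_{{\rm parent}(q')}\big)\chi_{q'} .$$

The terms of generation $j$ have disjoint supports and $C^k$ norm $O(2^{-sj}4^{kj})=O(2^{-j})$. Hence $\psi$ is $C^k$. Each value of $\psi$ lies on one of the segments above or is the limit of the points $p_q$ along a branch. Every point of the graph of $g$ is attained as such a limit. Therefore
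$$g(\theta)=\min_{t\in[0,1]^m}\big(\psi_2(t)+|\theta-\psi_1(t)|_\infty\big),$$
and the right-hand side is a program.

*Proof of part 2.* Let $r_j=4^{-j^2}$. Define $F(\theta,0)=0$ and, for $r_{j+1}\le x\le r_j$,
$$F(\theta,x)=-x+\min\Big(r_{j+1},\frac{x-r_{j+1}}2,\frac{r_j-x}2\Big)\sin\frac{\theta}{r_{j+1}} .$$
This function is Lipschitz on $[0,1]^2$, with $|\partial_\theta F|\le1$ and $|F+x|\le x/2$. So $\max_xF(\theta,x)=0$.

By part 1, some program $e$ denotes $F$ on the square. If $\mathtt D_0$ is wrong about $\partial_\theta F$ on a set of positive measure, we are done. Otherwise, for almost every $\theta\in[0,1]$, its result on $\mathtt{max}(\lambda x.e)$ is $\limsup_{\tau\downarrow0}\langle\partial_\theta F\rangle_\tau$.

Take $\tau_j=\sqrt{r_jr_{j+1}}$. The weight $e^{F/\tau_j}$ lies between $e^{-3x/(2\tau_j)}$ and $e^{-x/(2\tau_j)}$. Hence all but a fraction $o(1)$ of its mass lies in $[3r_{j+1},r_j-2r_{j+1}]$, where $\partial_\theta F=\cos(\theta/r_{j+1})$. The result is thus at least $\limsup_j\cos(\theta/r_{j+1})$.

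This upper limit is positive almost everywhere. Suppose that it were nonpositive on a set $E$ of positive measure. The positive parts of the cosines would tend to zero in $L^1(E)$. By the Riemann–Lebesgue lemma, so would the negative parts. This contradicts $\int_E\cos^2(\theta/r_{j+1})\,d\theta\to|E|/2$.

The true derivative is zero, so $\mathtt D_0$ is wrong almost everywhere on $[0,1]$. ∎

## 8 Related Work

The pairing of a containment theorem with a correctness theorem for AD comes from [1]. Almost-everywhere correctness for analytic primitives with branching, and later with recursion, is due to Lee et al. [11], Mazza and Pagani [12], and Huot et al. [9]. Those correctness theorems do not cover nested integrals and maxima over a continuum. Sherman, Michel and Carbin [15] include both operators in a computable semantics, with derivatives given as sound interval enclosures.

The closest results belong to nonsmooth analysis. Conservative fields were introduced in [5], and Traoré [16] studies them for piecewise smooth functions beyond the stratified setting. The field in Lemma 8 is that of Bolte, Le and Pauwels [4]. The field in Lemma 7 is Pauwels' [13], adapted to endpoints. Schechtman [14] studies limits of gradients in definable families, and the convergence criterion behind Corollary 2 is from [7]. What is new here is an invariant that survives both constructions. It allows them to alternate without bound and removes the definability assumption.

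Measuring a function by the complexity of its semialgebraic approximations is Yomdin's idea, as is the use of this measure to prove Sard theorems, including for maxima of smooth families [19]. Lemmas 2 and 3 adapt the cutting argument behind Yomdin–Gromov parametrizations. Binyamini and Novikov [3] prove much finer polynomial bounds for such parametrizations. We have not found Theorem 1, or the preservation of tightness under integration, in this literature. The map $\psi$ in Section 7 follows the pattern of Whitney's classical example [17].

## 9 Conclusion and Future Work

With $C^\infty$ primitives, any finite nesting of integrals and maxima over $[0,1]$ retains the chain rule, Sard's theorem, and differentiability outside a set of codimension one. These properties justify AD and gradient descent on such programs, although the programs need not be definable in any o-minimal structure.

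The rule $\mathtt D_0\mathtt{max}$ contains a limit, and we make no claim about its computability or about convergence rates. We also do not know whether solution operators for ordinary differential equations preserve tameness. A further question is how to combine tameness with the continuity refinement types of [1], so as to admit conditionals whose branches agree at the boundary.
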